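# Exact Worst-Case Limits of a Single Convex Restriction for Group-Sparse Static Feedback LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Li and Ni treat the linear-quadratic problem with fixed communication topology (DFT-LQ) and the sparse feedback problem (SF-LQ) through one convex restriction shared by all topologies. We determine how accurate such a restriction can be in the worst case, for static gains with $s$ agents and $t\ge2$ sensor blocks. The restriction may have any size and may depend arbitrarily on the plant. For every $c\ge1$ we construct a stable plant on which each restriction certifies a cost within a factor $c$ of the optimum on at most $\max\{2^s,st+1\}$ of the $2^{st}$ topologies. On every plant, some restriction is exact on that many. For the $\ell_0$-penalized problem with $t\ge3$, the best worst-case approximation factor of a restriction independent of the penalty weight is exactly $t$, even with scalar blocks. The classical actuator-selection program attains it. The lower bounds use no complexity assumption.

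**Index Terms:** Linear-quadratic problem, sparse feedback, convex restriction, lower bounds.

## I. Introduction

Designing a distributed controller involves choosing both the communication links and the gains on them. Feng, Li and Ni [1] make the two choices together. They write the gain as $K=YW^{-1}$ with block-diagonal $W$, and penalize the nonzero blocks of $Y$. Their Theorem 1 shows that a stationary point in the relative interior of the domain globally minimizes the resulting convex cost on some fixed topology.

That convex cost is only an upper bound on the LQ cost. One would like a better parameterization, for which the same theorem gives near-optimality in the original problem. This paper determines how much any parameterization can achieve. We first isolate the properties of the framework of [1] in the notion of a *convex model*. We then build plants on which good gains for different topologies cannot be joined by a sparse path of moderate cost. From these plants we derive lower bounds for the DFT-LQ and SF-LQ problems, and we match them.

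### A. Related Works

**1) Convex Restrictions.** Block-diagonal Lyapunov matrices were used for decentralized design in [2]. Sparsity invariance [3] allows more general patterns, and Lee [4] characterizes the linear structures for which the substitution $Y=KW$ gives a convex set. These results optimize within particular families of substitutions. Selecting whole actuators is known to require no restriction on $W$ [5], [6]. Quadratic invariance [7] concerns dynamic controllers, which we do not treat.

**2) Topological Obstructions.** Structured stabilizing gains can form exponentially many components [8]; see also [9]. Lee [4] shows that, under specified semialgebraic operations, an equivalent strict LMI exists exactly when the solution set is semialgebraic and either empty or contractible. Such results exclude reformulations that retain *all* solutions. They do not limit restrictions, since for one topology a single optimal gain is already an exact convex restriction. Our obstruction comes from serving several topologies with one restriction.

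**3) Hardness Constructions.** Encoding discrete choices by stability conditions is an established technique [10]. The recent NP-hardness proofs for static output feedback [11]–[13] combine small systems at separated frequencies, and we borrow that idea. Hardness results constrain only programs that can be built and solved efficiently. Our bounds also cover programs built with full knowledge of every optimal gain.

### B. Contributions

**1) Contributions for the DFT-LQ Problem.**

- A family of topologies can be served by one convex model on every plant if and only if, in the union of any two distinct members, each agent reads all sensor blocks or none. For each accuracy factor, one plant excludes all other families at once (Theorem 1).
- The worst-case number of topologies served is therefore exactly $\max\{2^s,st+1\}$. Serving all topologies can require at least $2^{st-2}$ separate models.

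**2) Contributions for the SF-LQ Problem.**

- For $t\ge3$, the best worst-case approximation factor, uniformly over the penalty weight, is exactly $t$ (Theorem 2).
- The factor also appears at large link budgets. On suitable plants, a model that certifies a cost comparable to the open-loop cost with $k_0$ links needs $t(k-k_0)$ links to compete with the best $k$-link gain, for $k\le s$ (Theorem 3).

Theorems 1 and 3 concern the cost that the model certifies. Theorem 2 also holds for the true cost of its gains. Our plants depend on the prescribed accuracy, and we give no bound on their conditioning.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for a coordinate vector, and $\mathbf 1_I$ for the indicator vector of $I$. Inequalities between binary matrices are entrywise.

## II. Preliminaries

### A. The DFT-LQ and SF-LQ Problems

A *plant* is a system $\dot x=Ax+Bu+\Sigma^{1/2}w$ with state weight $Q$ and input weight $R$. Throughout, $Q,R,\Sigma\succ0$ and $(A,B)$ is stabilizable. This is the setting of [1] without uncertainty. The feedback $u=-Kx$ has cost
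$$J(K)=\operatorname{tr}\big((Q+K^\top RK)W_K\big),\qquad (A-BK)W_K+W_K(A-BK)^\top+\Sigma=0,$$
and $J(K)=\infty$ if $A-BK$ is not Hurwitz.

The inputs are partitioned among $s$ agents, and the states into $t$ sensor blocks. A *link* is an element of $E=[s]\times[t]$, and a *topology* is a subset $S\subseteq E$. Let $\operatorname{supp}K\subseteq E$ index the nonzero blocks of $K$. The two problems are
$$J^*(S)=\inf\{J(K):\operatorname{supp}K\subseteq S\},\tag{DFT-LQ}$$
$$\mathrm{OPT}(\gamma)=\inf_K\big(J(K)+\gamma|\operatorname{supp}K|\big).\tag{SF-LQ}$$

Row $i$ of $S$ is *full* if it contains all $t$ links $(i,j)$, *empty* if it contains none, and *partial* otherwise. A topology with no partial row is *row-complete*. We write $I(S)$ for the set of rows that are not full.

### B. Convex Models

**Definition 1.** A *convex model* of a plant consists of a nonempty convex set $Z$ in a real vector space, a convex function $\varphi:Z\to\mathbb R$, a gain $K(z)$ that is continuous along segments, and a topology $\tau(z)$, such that

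1. $J(K(z))\le\varphi(z)$ and $\operatorname{supp}K(z)\subseteq\tau(z)$ for all $z\in Z$;
2. $\{z\in Z:\tau(z)\subseteq S\}$ is convex for every topology $S$.

The model is *$c$-accurate on $S$* if $\inf\{\varphi(z):\tau(z)\subseteq S\}\le cJ^*(S)$. Its *loss* is
$$\sup_{\gamma>0}\ \frac{\inf_{z\in Z}\big(\varphi(z)+\gamma|\tau(z)|\big)}{\mathrm{OPT}(\gamma)}.\tag{1}$$

The formulation of [1] is a convex model. After its slack block is eliminated, $Z$ consists of the pairs $(W,Y)$ with $W\succ0$ block diagonal and
$$AW+WA^\top-BY-Y^\top B^\top+\Sigma\preceq0.\tag{2}$$
Its topology is $\tau=\operatorname{supp}Y$, and
$$K=YW^{-1},\qquad \varphi=\operatorname{tr}(QW)+\operatorname{tr}(RYW^{-1}Y^\top).\tag{3}$$

The actuator-selection program [5], [6] gives a second example, which we call the *row model*. It uses (3) with arbitrary $W\succ0$ and equality in (2). Its topology contains all $t$ links of each nonzero block row of $Y$. Here $\varphi=J(K)$, and every stabilizing gain is represented by $(W_K,KW_K)$.

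Put $\mathcal K_S(L)=\{K:\operatorname{supp}K\subseteq S,\ J(K)\le L\}$. The lower bounds use convexity only through the following fact.

**Lemma 1.** *If $\tau(z)\cup\tau(z')\subseteq S$ and $\varphi(z),\varphi(z')\le L$, then a continuous path in $\mathcal K_S(L)$ joins $K(z)$ to $K(z')$.*

*Proof.* Take the image of the segment $[z,z']$. ∎

## III. Limits for the DFT-LQ Problem

### A. Plants with a Prescribed Landscape

We make each gain carry a binary label $\Lambda\in\{0,1\}^{E\times E}$. Informally, $\Lambda_{\ell\ell'}=1$ means that link $\ell$ reports that link $\ell'$ is present. The complete and truthful label of $S$ is $\Lambda^S=\mathbf 1_S\mathbf 1_S^\top$. For $I\subseteq[s]$, let $\Lambda_I$ be the submatrix with rows $\ell\in I\times[t]$, and let $|\Lambda_I|$ count its ones.

Put $D=(st)^2$. A *price list* is a set $\mathcal P$ of pairs $(I,v)$, with $\emptyset\ne I\subseteq[s]$ and $v\in\{0,\dots,D\}$, together with prices $h(I,v)>0$. Define
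$$\pi_I(\Lambda)=\sum_{\substack{(I',v)\in\mathcal P\\ I'\subseteq I,\ v=|\Lambda_{I'}|}}h(I',v).$$

**Lemma 2.** *Let $s\ge1$ and $t\ge2$, and fix a price list and a level $L>0$. There is a plant with Hurwitz $A$, one input per agent and $O(s^3t^3+t|\mathcal P|)$ states, together with a labelling $K\mapsto\Lambda(K)$, such that the following hold for every topology $S$, with $I=I(S)$.*

1. *$J^*(S)\le4+2\pi_I(\Lambda^S)$.*
2. *Every $K\in\mathcal K_S(L)$ satisfies $\Lambda_I(K)\le\Lambda^S_I$ and $J(K)\ge\pi_I(\Lambda(K))$.*
3. *$\Lambda_I(K)$ is constant along every continuous path in $\mathcal K_S(L)$.*

This lemma and the three theorems below are proved in the Appendix. The lemma says that, below cost $L$, an agent lacking even one link can neither report an absent link nor change its report continuously. Suitable prices then force near-optimal gains to report the entire topology.

### B. The Topologies That One Model Can Serve

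Call a family of topologies *compatible* if the union of any two distinct members is row-complete.

**Theorem 1.** *Let $s\ge1$, $t\ge2$ and $c\ge1$.*

1. *For every plant and every compatible family, some convex model is $1$-accurate on all members of the family.*
2. *There is a plant with Hurwitz $A$ and $O(2^ss^2t^3)$ states such that, for every convex model, the topologies on which it is $c$-accurate form a compatible family.*
3. *The largest compatible family has exactly $\max\{2^s,st+1\}$ members.*
4. *There is a plant with Hurwitz $A$ and $O(s^3t^3)$ states on which every convex model is $c$-accurate on at most $t$ of the $(2^t-1)^s$ topologies without a full row.*

Part 1 is an existence statement, and its model is built from optimal gains. For the $2^s$ row-complete topologies, the row model suffices.

No two distinct topologies that contain $(1,1)$ and omit $(1,2)$ have a row-complete union. On the plant of part 2, covering all topologies with accuracy $c$ therefore takes at least $2^{st-2}$ models. This is within a factor four of using a separate model for each topology.

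## IV. Limits for the SF-LQ Problem

The SF-LQ problem needs only one good topology for each $\gamma$, so Theorem 1 does not determine the best loss.

**Theorem 2.**

1. *The row model has loss at most $t$ on every plant.*
2. *Let $s\ge1$, $t\ge3$ and $t'<t$. There is a plant with Hurwitz $A$ and scalar blocks, hence $s$ inputs and $t$ states, on which every convex model has loss greater than $t'$. This remains true if $\varphi(z)$ is replaced by $J(K(z))$ in (1).*

The row model ignores the sensor partition, yet no convex model has a better worst-case loss. The block-diagonal model can have infinite loss. For example, take $A=\left(\begin{smallmatrix}0&1\\-1&-1\end{smallmatrix}\right)$ with scalar blocks. The $(1,1)$ entry of (2) rules out $Y=0$, so the numerator of (1) is at least $\gamma$, while $\mathrm{OPT}(\gamma)\le J(0)<\infty$.

The proof of Theorem 2 compares zero links with one link. The next result shows that the obstruction persists at larger budgets. Let $J_k^*=\min_{|S|\le k}J^*(S)$.

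**Theorem 3.** *Let $s\ge1$, $t\ge2$ and $c\ge1$. There is a plant with Hurwitz $A$ and $O(s^3t^3)$ states with the following property. In every convex model, if $\varphi(z_0)\le cJ(0)$ and $\varphi(z)\le cJ_k^*$ for some $k\in[s]$, then*
$$|\tau(z)|\ge t\big(k-|\tau(z_0)|\big).$$

The row model reaches $J_k^*$ with at most $tk$ links. Thus the bound is sharp to first order when $|\tau(z_0)|\ll k$.

## V. An Explicit Example

**Example 1.** Let $0<\mu<1/8$ and consider
$$\dot\xi=\begin{pmatrix}-3\mu&-3\mu^2&-\mu^3\\1&0&0\\0&1&0\end{pmatrix}\xi+e_1u+w$$
with running cost $\|\xi\|^2+u^2$. The three scalar sensor blocks are
$$x_1=3\xi_1+3\xi_2+6\xi_3,\qquad x_2=\xi_2+\xi_3,\qquad x_3=\mu\xi_1-x_1-x_2.$$
We bound the loss of an arbitrary convex model.

**Solution.** As $\mu\to0$, the one-link feedback $u=-x_1$ has characteristic polynomial tending to $\lambda^3+3\lambda^2+3\lambda+6$. Its cost tends to $605/12$.

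Now take a stabilizing gain with a zero entry. Let its characteristic polynomial be $\lambda^3+a_1\lambda^2+a_2\lambda+a_3$, and suppose $r=a_1+a_2\le1$. Then $0<a_3<a_1a_2\le r/4$. With $d_2=a_2-3\mu^2$ and $d_3=a_3-\mu^3$, we have
$$k_1-k_3=(d_3-d_2)/3,\qquad k_2-k_3=2d_2-d_3.$$
Since some $k_j$ vanishes, $|k_3|\le9/4$. Therefore
$$\tfrac34r\le a_1+a_2-a_3=3\mu+3\mu^2-\mu^3+\mu k_3\le6\mu.$$

So $r$ never lies in $(8\mu,1]$. Every gain reached from zero by a stabilizing path with at most two links has $r\le8\mu$, and costs at least $1/(16\mu)$ by (4) below. A model of finite loss must contain a point with empty topology. Lemma 1 with $\gamma=1/(48\mu)$ now shows that every model has loss at least $3-O(\mu)$.

## VI. Conclusion

Sharing one convex restriction among all topologies has a worst-case cost that no change of variables removes. For static gains, the restriction can be guaranteed accurate only on a compatible family, and for $t\ge3$ its best SF-LQ factor is $t$. Stronger guarantees must restrict the plants or leave this framework, for instance by rebuilding the restriction when the topology or the penalty weight changes.

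## Appendix

We use one elementary estimate repeatedly. Suppose $F$ is Hurwitz and $FX+XF^\top+\nu I=0$ with $\nu>0$. Testing this equation with a unit left eigenvector gives
$$\operatorname{tr}X\ge\frac{\nu}{2|\operatorname{Re}\lambda|}\quad\text{for every eigenvalue }\lambda\text{ of }F.\tag{4}$$

### Proof of Lemma 2

We begin with a form of classical averaging [14] that needs no prior bound on the gains. Let $\Omega$ be skew-symmetric with $e^{2\pi\Omega}=I$, and put
$$\Pi(X)=\frac1{2\pi}\int_0^{2\pi}e^{\omega\Omega}Xe^{-\omega\Omega}\,d\omega.$$
This is the orthogonal projection onto the matrices commuting with $\Omega$. It commutes with transposition, and $\Pi(XW)=\Pi(X)W$ whenever $W$ commutes with $\Omega$. On symmetric matrices, the map $X\mapsto\Omega X-X\Omega$ is skew-adjoint, so its range is the kernel of $\Pi$.

Fix $A_0$, $B$ and $Q,R,\Sigma\succ0$, with $\Sigma$ commuting with $\Omega$. Let $J_\varepsilon$ be the cost for the state matrix $A_0+\Omega/\varepsilon$. Define $J_0(K)$ by the same formula, with closed-loop matrix $\bar A(K)=\Pi(A_0-BK)$.

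**Lemma 3.** *Let $\varepsilon_k\downarrow0$.*

1. *If $K_k\to K$ and $J_0(K)<\infty$, then $J_{\varepsilon_k}(K_k)\to J_0(K)$.*
2. *If $J_{\varepsilon_k}(K_k)$ is bounded, then along a subsequence $K_k\to K$ and $J_{\varepsilon_k}(K_k)\to J_0(K)<\infty$.*

*Proof.* 1) Let $\bar W\succ0$ be the Gramian of $\bar A(K)$, which commutes with $\Omega$. The matrix
$$M=(A_0-BK)\bar W+\bar W(A_0-BK)^\top+\Sigma$$
satisfies $\Pi(M)=0$. Hence $\Omega X-X\Omega=-M$ for some symmetric $X$. The $k$th closed-loop Lyapunov operator maps $\bar W+\varepsilon_kX\succ0$ to $-\Sigma+o(1)$. The closed loop is therefore Hurwitz for large $k$, and its Gramian lies between $(1\pm o(1))(\bar W+\varepsilon_kX)$.

2) Let $W_k$ be the Gramians. The cost bounds both $W_k$ and $V_k=K_kW_k^{1/2}$, so we may assume $W_k\to W$ and $V_k\to V$. Multiplying the Lyapunov equation by $\varepsilon_k$ and taking limits shows that $W$, and hence $W^{1/2}$, commutes with $\Omega$. Applying $\Pi$ to the original equation removes its $\varepsilon_k^{-1}$ term. In the limit,
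$$NW^{1/2}+W^{1/2}N^\top+\Sigma=0,\qquad N=\Pi(A_0W^{1/2}-BV).$$
A nonzero vector in $\ker W$ would contradict $\Sigma\succ0$. Thus $W\succ0$ and $K_k\to K=VW^{-1/2}$. The last equation becomes $\bar A(K)W+W\bar A(K)^\top+\Sigma=0$, which proves the claim. ∎

Taking $\Omega=0$ in part 2 also shows that a finite $J^*(S)$ is attained. We now construct the plant.

**(i) Cells.** A *cell* is a single-input, single-output system $(F,b,d^\top)$ with a noise intensity $\nu>0$. Its cost at a real gain $\kappa$ is $f(\kappa)=\operatorname{tr}X$, where
$$(F-\kappa bd^\top)X+X(F-\kappa bd^\top)^\top+\nu I=0.$$
The cost is infinite if the closed loop is not Hurwitz.

A *linear cell* has $F=-r<0$ and $b=d=1$. It is stable exactly when $\kappa>-r$.

A *cubic cell* has parameters $\alpha\ge0$ and $|\beta|\le1$. It is the companion realization of the closed-loop polynomial
$$\lambda^3+(\kappa+\alpha+2)(\lambda^2+\lambda)+4(\alpha+1)(\kappa+1)+\beta,$$
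which is affine in $\kappa$. By the Hurwitz criterion, stability implies $(\kappa-\alpha)^2>\beta$, and the converse holds for $\kappa\ge0$.

Take $\alpha=v\in\{0,\dots,D\}$ and let $\beta\uparrow0$. At $\kappa=v$ two poles approach the imaginary axis, so $f(v)\to\infty$ by (4). At the other integers in $[0,D]$ the cost stays bounded. Since $f$ is proportional to $\nu$, for any $h,G>0$ we can choose $\beta<0$ and $\nu$ so that
$$f(v)=2h,\qquad f(v')\le1/G\quad\text{for }v'\in\{0,\dots,D\}\setminus\{v\}.\tag{5}$$

**(ii) Wiring.** Introduce a sensor for each $a=(\ell,\ell')\in E\times E$. If $\ell=(i,j)$, this sensor is *placed* in block $j$ and *owned* by agent $i$. Let $\theta\in\mathbb R^{s\times D}$ collect the gains of all agents on these sensors. For a label $\Lambda$, let $\theta^\Lambda_{ia}=\Lambda_{\ell\ell'}$ if $i$ owns $a=(\ell,\ell')$, and let $\theta^\Lambda_{ia}=0$ otherwise.

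Each cell $g$ receives vectors $p_g\in\mathbb R^s$ and $q_g\in\mathbb R^D$, and will experience the gain $\kappa_g=p_g^\top\theta q_g$. We use three groups of cells.

- **Bit cells.** For each pair $(i,a)$, use cells with $p=e_i$ and $q=\pm e_a$. If $i$ does not own $a$, two linear cells impose $|\theta_{ia}|<\delta$. If $i$ owns $a$, two linear cells impose $-\delta<\theta_{ia}<1+\delta$, and a cubic cell with $\alpha=\frac12$, $\beta=(\frac12-\delta)^2$ excludes $\theta_{ia}\in[\delta,1-\delta]$.
- **Consistency cells.** For distinct links $\ell,\ell'$ in rows $i,i'$, use a linear cell with $r=\frac12$, $p=\mathbf 1_{\{i,i'\}}$ and $q=e_{(\ell',\ell')}-e_{(\ell,\ell')}$. At $\theta^\Lambda$ its gain is $\Lambda_{\ell'\ell'}-\Lambda_{\ell\ell'}$.
- **Price cells.** For $(I',v)\in\mathcal P$, use a cubic cell satisfying (5) with $h=h(I',v)$, with $p=\mathbf 1_{I'}$ and $q$ the all-ones vector. At $\theta^\Lambda$ its gain is $|\Lambda_{I'}|$.

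In (5), $G=O(s^3t^2+|\mathcal P|)$ is the total number of cells, which does not depend on $\delta$.

Fix the price cells first. By continuity, choose $0<\delta<1/8$ so that each has cost at least its price $h$ whenever $|\kappa-v|\le sD\delta$. All bit and consistency cells are stable at every $\theta^{\Lambda^S}$. Choose their noise intensities so that each costs at most $1/G$ at these finitely many points.

**(iii) The plant.** Number the cells $g=1,\dots,G$. Each contributes two copies of its state, coupled by a fast rotation:
$$\begin{aligned}\dot\xi_g^1&=F_g\xi_g^1-(g/\varepsilon)\xi_g^2+2b_gp_g^\top u+\sqrt{\nu_g/2}\,w_g^1,\\ \dot\xi_g^2&=F_g\xi_g^2+(g/\varepsilon)\xi_g^1+\sqrt{\nu_g/2}\,w_g^2.\end{aligned}$$
Stack these states into $\xi$, and define $\Gamma\xi=\sum_gq_gd_g^\top\xi_g^1$. The linear bit cells show that $\Gamma$ has full row rank.

Add auxiliary states $\zeta=(\zeta^0,\dots,\zeta^{t-1})$, where $\zeta^0\in\mathbb R^D$ and the other components have the dimension of $\xi$. They obey $\dot\zeta=-\zeta+\sqrt2\,w'$. All disturbance channels are distinct. The running cost is
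$$\|\xi\|^2+\|\zeta\|^2/\dim\zeta+\rho\|u\|^2,$$
with $\rho>0$ chosen below. In the coordinates $(\xi,\zeta)$, this plant has the form required by Lemma 3.

The coordinates that define the links are
$$x^0=\Gamma\xi+\varepsilon\zeta^0,\qquad x^j=\zeta^j\ \ (1\le j<t),\qquad x^t=\varepsilon\xi+\sum_{j=1}^{t-1}\zeta^j.$$
This change of coordinates is invertible, so all weights remain positive definite. Sensor block $j\in[t]$ consists of $x^j$ and the entries of $x^0$ placed in block $j$. There are at most $D+6tG$ states. As in additive secret sharing, recovering $\xi$ from $x^1,\dots,x^t$ requires all $t$ of them.

Write $K=(\theta,K^1,\dots,K^t)$ accordingly. In the coordinates $(\xi,\zeta)$, the same feedback has the gain $\widetilde K$ given by
$$Kx=(\theta\Gamma+\varepsilon K^t)\xi+\varepsilon\theta\zeta^0+\sum_{j=1}^{t-1}(K^j+K^t)\zeta^j.\tag{6}$$
Set $\Lambda(K)_{\ell\ell'}=1$ exactly when $\theta_{ia}>\frac12$, where $a=(\ell,\ell')$ and $i$ is its owner.

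The frequencies are distinct and nonzero, so $\bar A(\widetilde K)$ is block diagonal, with one block for each cell and one for $\zeta$. The $\zeta$ block contributes $1$ to the state cost. Suppose the part of $p_g^\top\widetilde K$ acting on $(\xi_g^1,\xi_g^2)$ is $(\kappa d_g^\top,0)$. Averaging then turns the block $\operatorname{diag}(F_g-2\kappa b_gd_g^\top,F_g)$ into two copies of $F_g-\kappa b_gd_g^\top$. That cell contributes exactly $f_g(\kappa)$ to the state cost.

**(iv) Proof of 1).** Fix $S$, and start from the limiting feedback $u=-\theta^{\Lambda^S}\Gamma\xi$. A price cell $g=(I',v)$ with $I'\not\subseteq I$ is driven by an agent whose row is full. Add a multiple of $d_g^\top\xi_g^1$ to that agent's input, so that the cell's gain becomes an integer in $[0,D]$ other than $v$. This changes no other block of $\bar A$.

The averaged state cost is now at most $2+2\pi_I(\Lambda^S)$. There are finitely many topologies, so one $\rho>0$ makes every corresponding control cost at most $1$.

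It remains to realize this feedback with support in $S$. An agent with a full row can implement any linear function of $(\xi,\zeta)$. An agent $i\in I$ uses row $i$ of $\theta^{\Lambda^S}$ and zero rows in $K^1,\dots,K^t$. This uses only links of $S$, and by (6) it differs from the limiting feedback by $O(\varepsilon)$. Part 1 of Lemma 3 gives the bound for small $\varepsilon$. The case $S=\emptyset$ shows that $A$ is Hurwitz.

**(v) Proof of 2) and 3).** We claim that, for all small $\varepsilon$, every $K\in\mathcal K_S(L)$ satisfies part 2 and
$$\operatorname{dist}(\theta_{ia},\{0,1\})<\tfrac14\quad\text{for all }i\in I\text{ and all }a.\tag{7}$$
Part 3 follows from (7).

If the claim fails, there are counterexamples $K_k$ with $\varepsilon_k\downarrow0$ and a common $S$. By part 2 of Lemma 3, we may assume that $\widetilde K_k\to\widetilde K$ and that the costs tend to $J_0(\widetilde K)<\infty$.

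Let $i\in I$, and choose $(i,j)\notin S$. If $j=t$, row $i$ of $K_k^t$ is zero. If $j<t$, it equals row $i$ of $K_k^j+K_k^t$, which is bounded by (6). In both cases, row $i$ of $\varepsilon_kK_k^t$ tends to zero. Since $\Gamma$ has full row rank, row $i$ of the sensor gains converges to some $\bar\theta_i$. The $\xi$ part of row $i$ of $\widetilde K$ is $\bar\theta_i\Gamma$.

Consequently, every cell whose $p_g$ is supported in $I$ is stable at the gain $p_g^\top\bar\theta q_g$. The bit cells place the rows $\bar\theta_i$, $i\in I$, entrywise within $\delta$ of those of some $\theta^\Lambda$. For large $k$ this gives (7) and $\Lambda_I(K_k)=\Lambda_I$.

Suppose $\Lambda_{\ell\ell'}=1$ with $\ell\in I\times[t]$. The corresponding entry of $K_k$ is nonzero, so $\ell\in S$. If $\ell'=\ell$, or if $\ell'$ lies in a full row, then $\ell'\in S$. Otherwise the consistency cell gives
$$\Lambda_{\ell'\ell'}-1+4\delta>-\tfrac12.$$
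Hence $\Lambda_{\ell'\ell'}=1$, and again $\ell'\in S$. This proves $\Lambda_I\le\Lambda_I^S$.

Finally, each price cell counted in $\pi_I(\Lambda)$ has gain within $sD\delta$ of its $v$. Therefore $J_0(\widetilde K)\ge1+\pi_I(\Lambda)$, and the cost of $K_k$ exceeds $\pi_I(\Lambda)$ for large $k$. Thus $K_k$ is not a counterexample. Any sufficiently small $\varepsilon$ now satisfies all three parts. ∎

### Proof of Theorem 1

**(i) Proof of 1).** Add $E$ to the family, which preserves compatibility, and discard the members with $J^*(S)=\infty$. For each remaining member, choose an optimal gain $K_S$ with Gramian $W_S$. On the simplex indexed by these members, define
$$W(z)=\sum_Sz_SW_S,\qquad Y(z)=\sum_Sz_SK_SW_S,\qquad K(z)=Y(z)W(z)^{-1},$$
$$\varphi(z)=\sum_Sz_SJ^*(S),\qquad \tau(z)=\bigcup_{z_S>0}S.$$
The pair $(W(z),Y(z))$ satisfies (2) with equality. Joint convexity of the cost in (3) gives $J(K(z))\le\varphi(z)$.

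At a vertex, $K(z)=K_S$. At any other point, $\tau(z)$ is row-complete. Its empty rows vanish in $Y(z)$, and hence in $K(z)$. The sets $\{z:\tau(z)\subseteq S\}$ are faces of the simplex. This is therefore a convex model, and its vertices give $1$-accuracy.

**(ii) Proof of 2).** Choose $H>\max\{16c,2^s\}$. Apply Lemma 2 with all pairs $(I,v)$ and
$$h(I,v)=H^{(D+1)|I|-v},\qquad L=16cH^{(D+1)s}.$$
Let $I=I(S)\ne\emptyset$, and put $h_S=h(I,|\Lambda_I^S|)\ge1$. Every price attached to a proper subset of $I$ is at most $h_S/H$. Hence $\pi_I(\Lambda^S)\le2h_S$ and $J^*(S)\le8h_S$.

If a model is $c$-accurate on $S$, it has a point $z^S$ with $\tau(z^S)\subseteq S$ and $\varphi(z^S)\le16ch_S\le L$. Lemma 2 gives $\Lambda_I(K(z^S))\le\Lambda_I^S$. If the two differed, the first would have fewer ones, and the cost would be at least $Hh_S>16ch_S$. Thus
$$\Lambda_I(K(z^S))=\Lambda_I^S.\tag{8}$$

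Suppose the model is $c$-accurate on $S$ and $S'$, and row $i$ of $U=S\cup S'$ is partial. Then $i$ belongs to $I(U)$, $I(S)$ and $I(S')$. Lemma 1 joins $K(z^S)$ to $K(z^{S'})$ in $\mathcal K_U(L)$. Part 3 of Lemma 2 and (8) give $\Lambda^S_{\{i\}}=\Lambda^{S'}_{\{i\}}$.

Choose a link $\ell$ in row $i$ of $U$, say $\ell\in S$. Row $\ell$ of $\Lambda^S$ is $\mathbf 1_S^\top\ne0$, whereas row $\ell$ of $\Lambda^{S'}$ is either zero or $\mathbf 1_{S'}^\top$. Hence $S=S'$.

**(iii) Proof of 3).** Suppose row $i$ is partial in some member of a compatible family. Every other member contains the missing links of that row, so row $i$ is nonempty in all members. It is then full in the union of any two distinct members. The sets of links missing from row $i$ are therefore pairwise disjoint, and at most $t$ members have row $i$ not full.

Suppose exactly $p$ rows are partial in some member. At most $pt$ members fail to have all these rows full, and at most $2^{s-p}$ members have them all full. By convexity in $p\in[0,s]$,
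$$pt+2^{s-p}\le\max\{2^s,st+1\}.$$
The row-complete topologies attain $2^s$. The topologies missing at most one link attain $st+1$.

**(iv) Proof of 4).** Keep only the prices with $I=[s]$ in (ii). Then $|\mathcal P|=D+1$, and the argument applies unchanged to topologies without a full row. Those on which the model is $c$-accurate form a compatible family. If some member is nonempty, it has a partial row, and (iii) bounds the family by $t$. Otherwise the family has at most one member. ∎

### Proof of Theorem 2

**(i) Proof of 1).** The row model represents each stabilizing $K$ with $\varphi=J(K)$ and $|\tau|\le t|\operatorname{supp}K|$.

**(ii) Proof of 2).** Put $n=t$. Only the first input will act on the plant. The other inputs have zero columns in $B$ and unit weights, so they can only add cost.

Identify $a\in\mathbb R^n$ with $\lambda^n+a_1\lambda^{n-1}+\dots+a_n$, and put
$$\psi(a)=a_1+a_2-a_3,\qquad r(a)=a_1+a_2.$$
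Suppose $a$ is Hurwitz and $r(a)\le1$. Its coefficients are positive and $a_3<a_1a_2$, so
$$\psi(a)\ge\tfrac34r(a).\tag{9}$$
Its roots satisfy
$$\sum_i|\lambda_i|^2=2\sum_i(\operatorname{Re}\lambda_i)^2-(a_1^2-2a_2)\le a_1^2+2a_2\le2.$$
Hence $\|a\|$ is bounded by a constant depending only on $n$.

The equation $n\beta+\binom n2\beta^2=\binom n3\beta^3$ has a root $\beta>0$. Let $h_1$ represent $(\lambda+\beta)^n$, and extend it to a fixed basis $h_1,\dots,h_{n-1}$ of $\ker\psi$. Let $a^0$ represent $(\lambda+\mu)^n$ for small $\mu>0$. Define an invertible matrix $T$ by
$$Tk=\sum_{j<n}(k_j-k_n)h_j+\mu k_ne_1.$$

Let $F$ have first row $-(a^0)^\top$, ones on the subdiagonal and zeros elsewhere. Take the plant $\dot\xi=F\xi+e_1u_1+w$, with running cost $\|\xi\|^2+\|u\|^2$ and sensor coordinates $x=T^\top\xi$. A gain with first row $k^\top$ has closed-loop polynomial $a=a^0+Tk$. The one-link gain $k=e_1$ gives $a^0+h_1$. Since $h_1$ is Hurwitz, its cost is at most a constant $C_0$ for all small $\mu$.

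Now let $k$ be stabilizing, with a zero entry and $r(a)\le1$. Either $k_n=0$, or $-k_n$ is a coordinate of the bounded vector $a-a^0$ in the fixed basis $(h_1,\dots,h_{n-1},e_1)$. Thus $\psi(a)=\psi(a^0)+\mu k_n=O(\mu)$. By (9), $r(a)\le C_1\mu$, with $C_1$ independent of $\mu$.

Take $\mu$ so small that $C_1\mu<1$ and $r(a^0)\le1$. On a stabilizing path that starts at zero and uses fewer than $t$ links, continuity keeps $r(a)\le C_1\mu$. Since $a_1=\sum_i|\operatorname{Re}\lambda_i|$, (4) gives
$$J(K)\ge\frac1{2C_1\mu}\tag{10}$$
along the entire path.

Consider any convex model. If no point has empty topology, the ratio in (1) is at least $\gamma/J(0)$, which is unbounded. Otherwise Lemma 1 shows that (10) holds for $K(z)$ whenever $|\tau(z)|<t$. With $\gamma=1/(2C_1\mu t)$, we obtain
$$J(K(z))+\gamma|\tau(z)|\ge t\gamma\quad\text{for all }z,\qquad \mathrm{OPT}(\gamma)\le C_0+\gamma.$$
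The ratio $t\gamma/(C_0+\gamma)$ tends to $t$ as $\mu\to0$. ∎

### Proof of Theorem 3

Choose $H>8c$. Apply Lemma 2 with $L=8cH^s$ and the $s$ prices
$$h(\{i\},0)=H^{s+1-i},\qquad i\in[s].$$
Part 1 of that lemma, applied to $\{(i,1):i\le k\}$, gives $J_k^*\le8H^{s-k}$ for $0\le k\le s$. In particular, $\varphi(z_0)$ and $\varphi(z)$ are at most $L$.

At least $k-|\tau(z_0)|$ of the rows $i\le k$ are empty in $\tau(z_0)$. Suppose one of them is not full in $\tau(z)$. It is then not full in $U=\tau(z_0)\cup\tau(z)$. Part 2 of Lemma 2 gives $\Lambda_{\{i\}}(K(z_0))=0$. By Lemma 1 and part 3 of Lemma 2, also $\Lambda_{\{i\}}(K(z))=0$. Applying part 2 to $U$ yields
$$\varphi(z)\ge J(K(z))\ge H^{s+1-i}>8cH^{s-k}\ge cJ_k^*,$$
a contradiction. All these rows are therefore full in $\tau(z)$. ∎

## References

[1] L. Feng, X. Li and Y.-H. Ni, "Douglas-Rachford splitting for group-sparse feedback linear-quadratic control," arXiv:2507.19895, 2025.

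[2] J. C. Geromel, J. Bernussou and P. L. D. Peres, "Decentralized control through parameter space optimization," *Automatica*, vol. 30, 1994.

[3] L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[4] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821, 2026.

[5] B. Polyak, M. Khlebnikov and P. Shcherbakov, "An LMI approach to structured sparse feedback design in linear control systems," *Proc. European Control Conf.*, 2013.

[6] N. K. Dhingra, M. R. Jovanović and Z.-Q. Luo, "An ADMM algorithm for optimal sensor and actuator selection," *Proc. IEEE Conf. Decision and Control*, 2014.

[7] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

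[8] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," *SIAM J. Control Optim.*, vol. 58, 2020.

[9] J. Bu, A. Mesbahi and M. Mesbahi, "On topological and metrical properties of stabilizing feedback gains: the MIMO case," arXiv:1904.02737, 2019.

[10] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[11] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[12] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[13] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026.

[14] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.
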